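# Stable Phase Retrieval on Projective Varieties in High Degree: The Price of Low-Rank Measurements

Claude

*Autonomous unpublished manuscript*

**Status.** All results are proved in full from the standard theorems cited. The text has not been refereed.

## Abstract

Ten rank-one intensities cannot perform phase retrieval in $\mathbb C^4$, and the obstruction comes from the zero divisors of the measurements. We ask how much such zeros can cost when the signal lies on an arbitrary smooth complex projective variety $X$ of dimension $n$. Call a family of measurements stable if its normalized intensity map is a smooth embedding, and let $N$ be the least dimension of a Euclidean space in which $X$ embeds smoothly.

We prove that, in every sufficiently large degree, there is a stable family of
$$N+1+\left\lfloor\frac{4n+1-N}{2r}\right\rfloor$$
positive semidefinite measurements of rank at most $r$. In every degree, a stable family needs at least $\max\{N+1,\ 2n+1+\lfloor n/r\rfloor\}$ of them. For abelian varieties and products of curves, the two bounds differ by at most one for all $n$ and $r$. On these varieties, in high degree, the least size of a stable family is $3n+1$ or $3n+2$ for rank one, and $2n+2$ for unrestricted rank.

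In particular, for every $d\ge2$ there is a $d$-dimensional algebraic cone in $\mathbb C^{3d-1}$ whose points are determined, up to a global phase, by the moduli of their coordinates.

## 1 Introduction

Let $X\subset\mathbb{CP}^{D-1}$ be a closed set of admissible signals. A *measurement of degree $k$ and rank at most $r$* is a function
$$q(x)=\|s(x)\|^2,$$
where the components of $s:\mathbb C^D\to\mathbb C^r$ are homogeneous polynomials of degree $k$. Equivalently, $q$ is a positive semidefinite Hermitian form of rank at most $r$ evaluated at $x^{\otimes k}$. Degree $k$ on $X$ is therefore the same as degree one on the $k$th Veronese image of $X$. For $k=r=1$ we obtain the usual intensities $|a^*x|^2$.

A family $q_1,\dots,q_m$ of common degree *performs phase retrieval on $X$* if its values determine each vector in the cone over $X$ up to a unimodular factor. This means that the $q_a$ have no common zero on $X$ and that
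$$F=\frac{(q_1,\dots,q_m)}{q_1+\dots+q_m}:\ X\longrightarrow H=\Big\{y\in\mathbb R^m:\sum_a y_a=1\Big\}\cong\mathbb R^{m-1}\tag{1.1}$$
is injective.

We call the family *robust* if this property survives all sufficiently small changes of the polynomials. When $X$ is a compact smooth manifold, we call it *stable* if $F$ is a smooth embedding. Stable families are robust, because embeddings form a $C^1$-open set. For ordinary intensities on $X=\mathbb{CP}^{d-1}$, the three notions agree [7; 11, Lemma 3.2].

Write $m_r(X,k)$ for the least size of a stable family of degree $k$ and rank at most $r$. Write $\operatorname{emb}(X)$ for the least $N$ such that $X$ embeds smoothly in $\mathbb R^N$. Throughout, manifolds have no boundary.

Heinosaari, Mazzarella, and Wolf [7] introduced the lower bound $m\ge\operatorname{emb}(X)+1$. It shows that $\mathbb C^d$ needs $4d-O(\log d)$ measurements, close to the generic upper bound $4d-4$ [3]. Kech, Vrana, and Wolf [9] developed the stable theory for general manifolds. They showed that the embedding bound is attained by measurements of unrestricted rank on sufficiently many copies. For measurements of restricted form on a semialgebraic set, general-position arguments give upper bounds of about twice the real dimension [10], hence about $4n$ for a complex $n$-fold.

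Rank one brings a second obstruction, because a rank-one intensity vanishes on a divisor. Finkelstein [6] used such zeros to prove the lower bound $3d-2$ in $\mathbb C^d$. The draft [11] turned a zero divisor into a section of the normal bundle, and Huang and Kim [8] proved in this way that Vinzant's eleven vectors [13] are optimal in $\mathbb C^4$. There the zeros improve the earlier lower bound by one. This raises the question of how large their effect can be on a general variety, and whether the generic count can ever be beaten by a linear amount.

Our main theorem bounds the effect for every compact smooth set of signals, once the degree is large.

**Theorem 1.1.** *Let $X\subset\mathbb{CP}^{D-1}$ be a compact smooth submanifold of real dimension $p\ge1$, and put $N=\operatorname{emb}(X)$. For each $r\ge1$ there is $k_0=k_0(X,r)$ such that, for all $k\ge k_0$,*
$$N+1\ \le\ m_r(X,k)\ \le\ N+1+\left\lfloor\frac{2p+1-N}{2r}\right\rfloor .$$

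Up to rounding, measurements of rank $r$ thus keep at least the fraction $1-\frac1{2r}$ of the saving that topology permits below the general-position count $2p+2$. For a complex $n$-fold we have $N\ge2n+1$, so the last term is at most $\lfloor n/r\rfloor$. The next theorem shows that this much can be lost, up to one measurement.

**Theorem 1.2.** *Let $X$ be a connected smooth complex projective variety of dimension $n\ge1$, and let $r\ge1$.*

*(a) For every $k\ge1$,*
$$m_r(X,k)\ge 2n+1+\lfloor n/r\rfloor .$$

*(b) Suppose that $\operatorname{emb}(X)=2n+1$, as holds for abelian varieties and products of curves. Then, for all sufficiently large $k$,*
$$m_r(X,k)\le 2n+2+\lfloor n/r\rfloor ,$$
*with equality if $r>n$ or $n/2<r\le n-2$.*

In high degree, therefore, the restriction to rank one multiplies the least size of a stable family on a smooth variety by at most $3/2$. This constant is best possible. For ordinary linear intensities we obtain the following.

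**Corollary 1.3.** *Let $d\ge2$. There is an irreducible $d$-dimensional complex algebraic cone $V\subset\mathbb C^{3d-1}$, smooth away from the origin, on which $|x_1|^2,\dots,|x_{3d-1}|^2$ perform robust phase retrieval. On no $d$-dimensional complex algebraic cone, in any ambient dimension, do $3d-3$ rank-one intensities perform robust phase retrieval.*

Thus Finkelstein's bound, which is far from the truth for linear spaces of large dimension, is within one of the best robust count over all algebraic cones.

The lower bound in Theorem 1.2(a) is a short extension of the ideas in [6, 11]. The main contribution is the construction. We give no explicit value of $k_0$ and no new bound for linear intensities on all of $\mathbb C^d$. The gap of one in Theorem 1.2 remains open in general, in particular for $r=1$ and $n\ge2$.

The construction makes each $\frac1{2k}\log q_a$ imitate a prescribed smooth function away from the zeros of $q_a$. The prescribed functions encode an embedding of $X$ redundantly. If two points have the same measurements, the imitation must then fail for many indices. Each failure removes one real equation, but requires $2r$ real quantities to be small. We use this imbalance to exclude all collisions.

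The polynomials are sums of peak sections over a fine net, a device we take from Tian [12] and Donaldson [4]. Their coefficients are chosen using the Lovász local lemma [5].

## 2 The coordinate-zero obstruction

At a common zero of $h$ measurements, $h$ coordinates of $F$ have zero differential. This is the mechanism of [11, Lemma 4.1]. The following version needs neither smoothness of $X$ nor an immersion.

**Lemma 2.1 (Common zeros).** *Let $X$ be a complex projective variety of dimension $n\ge1$, possibly singular or reducible. A robust family on $X$ of any degree $k\ge1$ and rank at most $r$ has at least $2n+1+\lfloor n/r\rfloor$ members.*

*Proof.* Passing to a component, we may assume that $X$ is irreducible. Put $h=\lfloor n/r\rfloor$ and write $q_a=\|s_a\|^2$. Any $n$ forms of positive degree have a common zero on $X$, so $m>h$.

By Bertini's theorem, after an arbitrarily small perturbation the $rh$ components of $s_1,\dots,s_h$ vanish transversally at some smooth point $x_0\in X$. The perturbed family still performs phase retrieval. Hence $q_b(x_0)\ne0$ for some $b>h$.

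Choose a linear form $\ell$ with $\ell(x_0)\ne0$. The maps
$$\frac{s_a}{\ell^k}\cdot\frac{|\ell|^k}{\sqrt{q_b}},\qquad 1\le a\le h,$$
are well-defined and smooth near $x_0$, and vanish there. Their $2rh$ real components have independent differentials at $x_0$. Complete these components to a real chart $\zeta\in\mathbb R^{2n}$ centered at $x_0$.

In this chart, $q_a/q_b$ is a sum of squares of coordinates for each $a\le h$. It is therefore unchanged by $\zeta\mapsto-\zeta$. There are $m-1-h$ further ratios $q_a/q_b$. If $m-1-h\le2n-1$, the Borsuk–Ulam theorem gives two antipodal points of a small sphere at which these ratios also agree. This contradicts injectivity of $F$. □

In codimension one, a single measurement of low rank is already an obstruction.

**Lemma 2.2 (Hypersurface case).** *Let $X$ be a connected smooth complex projective variety of dimension $n\ge3$. If a stable family on $X$ contains a measurement of rank at most $n-2$, then it has at least $2n+3$ members.*

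*Proof.* A compact $2n$-manifold does not embed in $\mathbb R^{2n}$, so $m\ge2n+2$. Suppose that $m=2n+2$ and that $q_1=\|s_1\|^2$, where $s_1$ has degree $k$ and takes values in $\mathbb C^{n-2}$. We use real cohomology and put $u=c_1(\mathcal O(1))\in H^2(X)$.

Identify $X$ with $F(X)$. It divides $H\cup\{\infty\}\cong S^{2n+1}$ into two compact manifolds $W_0$ and $W_\infty$ with common boundary $X$, where $\infty\in W_\infty$. By the Mayer–Vietoris sequence, $u=u_0+u_\infty$, where $u_0$ extends over $W_0$ and $u_\infty$ extends over $W_\infty$.

Let $Y\subset X$ be the zero set of $s_1$. Since $X\subset\{y_1\ge0\}$, the contractible half-space $\{y\in H:y_1\le0\}$ lies in $W_\infty$. It contains $Y$, so $u_\infty|_Y=0$. The algebraic set $Y$ is a deformation retract of an open neighborhood, so $u_\infty$ vanishes on that neighborhood.

On $X\setminus Y$, the section $s_1$ of $\mathcal O(k)^{\oplus(n-2)}$ has no zeros. Hence $u^{n-2}$ vanishes there. The two open sets cover $X$, so $u_\infty u^{n-2}=0$.

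By the hard Lefschetz theorem, multiplication by $u^{n-2}$ is injective on $H^2(X)$. Thus $u_\infty=0$ and $u$ extends over $W_0$. Since $X=\partial W_0$, we get $\langle u^n,[X]\rangle=0$. But this number is the degree of $X$, which is positive. □

## 3 Redundant potentials and peak polynomials

Fix $X,p,N,r$ as in Theorem 1.1. Whitney's theorem gives $N\le2p+1$. Put
$$j=1+\left\lfloor\frac{2p+1-N}{2r}\right\rfloor,\qquad m=N+j .$$
Then $j\ge1$ and
$$2rj+N\ge2p+2.\tag{3.1}$$

Write $\mathbb P=\mathbb{CP}^{D-1}$ and represent its points by unit vectors. We use the Fubini–Study distance $\operatorname{dist}(x,z)=\arccos|z^*x|$, the identification $T_z\mathbb P\cong z^\perp$, and Hilbert–Schmidt norms for linear maps. Distances between points of $X$ are measured in $\mathbb P$.

Positive constants $c,C$ may change from line to line. They may depend on $X$, $r$, and the functions $\varphi_a$ chosen below. They never depend on $k$, on base points, or on random coefficients. The degree $k$ is always assumed sufficiently large.

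**Lemma 3.1 (Redundant potentials).** *There are smooth functions $\varphi_1,\dots,\varphi_m:\mathbb P\to\mathbb R$, with arbitrarily small $C^2$ norms, and a constant $c>0$ with the following properties.*

*(i) For all $x,x'\in X$ and $\tau\in\mathbb R$, at least $j$ indices $a$ satisfy*
$$|\varphi_a(x)-\varphi_a(x')-\tau|\ge c\operatorname{dist}(x,x').$$

*(ii) For all unit vectors $v\in TX$ and $\tau\in\mathbb R$, at least $j$ indices $a$ satisfy $|d\varphi_a(v)-\tau|\ge c$.*

*Proof.* Extend an embedding $\iota:X\to\mathbb R^N$ to a smooth map on $\mathbb P$. For small $\delta>0$, set
$$\varphi_a=\delta\sum_{i=1}^N a^i\iota_i,\qquad a=1,\dots,m.$$
The quantity $\varphi_a(x)-\varphi_a(x')-\tau$ is a polynomial in $a$ of degree at most $N$. Its coefficient vector is $(-\tau,\delta(\iota(x)-\iota(x')))$. By compactness, $\|\iota(x)-\iota(x')\|$ is at least a fixed multiple of $\operatorname{dist}(x,x')$.

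Vandermonde matrices are invertible, and only finitely many occur here. So, for a suitable $c>0$, every set of $N+1$ indices contains one satisfying the inequality in (i). At most $N$ indices fail it, which proves (i). The same argument with $d\iota(v)$ proves (ii). □

For a unit vector $z$, define $w_{a,z}\in z^\perp$ by requiring $\operatorname{Re}(w_{a,z}^*v)=(d\varphi_a)_z(v)$ for all $v\in z^\perp$. Put
$$\ell_{a,z}(x)=e^{\varphi_a(z)}(z+w_{a,z})^*x,\qquad g_{a,z}(x)=e^{-\varphi_a(x)}\frac{|\ell_{a,z}(x)|}{\|x\|}.$$

**Lemma 3.2 (Peak forms).** *If $\delta$ is small enough, then $|\varphi_a|\le1$ and, for all $a$ and all $x,z\in\mathbb P$,*
$$1-2\operatorname{dist}(x,z)^2\ \le\ g_{a,z}(x)^2\ \le\ \exp\big(-\tfrac14\operatorname{dist}(x,z)^2\big).\tag{3.2}$$
*In particular, $g_{a,z}(z)=1$ and $dg_{a,z}$ vanishes at $z$.*

*Proof.* The smooth function $g_{a,z}(x)^2-|z^*x|^2/\|x\|^2$ has $C^2$ norm $O(\delta)$, uniformly in $z$. By the choice of $w_{a,z}$, its value and differential vanish at $z$.

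Put $\rho=\operatorname{dist}(x,z)\le\pi/2$. For small $\delta$, Taylor's formula along a geodesic gives $|g_{a,z}(x)^2-\cos^2\rho|\le\rho^2/10$. Now use $1-\rho^2\le\cos^2\rho\le1-4\rho^2/\pi^2$. □

Fix such potentials. For a homogeneous polynomial map $s:\mathbb C^D\to\mathbb C^r$ of degree $k$, define its *weighted size* by
$$|s|_a(x)=e^{-k\varphi_a(x)}\frac{\|s(x)\|}{\|x\|^k}.$$

Let $\Lambda$ be a maximal $k^{-1/2}$-separated subset of $X$. For $y\in\Lambda$, let $\mathcal P_y$ be the set of complex-linear maps $P:\mathbb C^D\to\mathbb C^r$ with
$$\|P(y)\|\le1,\qquad \|P|_{y^\perp}\|\le\sqrt k .$$
A polynomial map is *admissible for the index $a$* if it has the form
$$s=\sum_{y\in\Lambda}\ell_{a,y}^{\,k-1}P_y,\qquad P_y\in\mathcal P_y.\tag{3.3}$$
It is *random admissible* if the $P_y$ are independent and uniformly distributed.

For $z\in X$, identify $T_zX$ isometrically with $\mathbb R^p$. Use the rescaled exponential chart of $X$,
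$$x_z(\zeta)=\exp_z(\zeta/\sqrt k),\qquad |\zeta|\le1.$$
In this chart put
$$S(\zeta)=\frac{s}{\ell_{a,z}^{\,k}}\big(x_z(\zeta)\big),\qquad L_{a,z}(\zeta)=k\log\big|\ell_{a,z}(x_z(\zeta))\big|.$$
We call $S$ the *local form* of $s$. Wherever $s\ne0$,
$$\log\|s(x_z(\zeta))\|=\log\|S(\zeta)\|+L_{a,z}(\zeta).\tag{3.4}$$

**Lemma 3.3 (Uniform estimates).**

*(i) An admissible $s$ satisfies $|s|_a\le C$ on $\mathbb P$. At a point $x$, the terms of (3.3) with $\operatorname{dist}(x,y)\ge(\log k)/\sqrt k$ have total weighted size at most $1/k$.*

*(ii) For any $s$ of degree $k$, the $C^2$ norm of its local form is at most $C\sup|s|_a$, where the supremum is over the ball in $\mathbb P$ of radius $2/\sqrt k$ about $z$.*

*(iii) For admissible $s$, the function $|s|_a$ is $C\sqrt k$-Lipschitz on $\mathbb P$.*

*(iv) The second derivatives of $L_{a,z}$ are bounded by $C$, and*
$$b_{a,z}:=\nabla L_{a,z}(0)=\sqrt k\,d\varphi_a|_{T_zX}.$$

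*Proof.* Put $\rho=\operatorname{dist}(x,y)$. By (3.2), the term indexed by $y$ has weighted size at most
$$C(1+\sqrt k\rho)\,e^{-(k-1)\rho^2/8}\le Ce^{-k\rho^2/20}.$$
A ball of radius $R/\sqrt k$ contains at most $C(1+R)^{2D}$ points of $\Lambda$. Summing over shells of width $k^{-1/2}$ proves the first assertion of (i). It also bounds the tail by $Ce^{-(\log k)^2/40}\le1/k$.

For any $z\in\mathbb P$, (3.2) gives $g_{a,z}^k\ge c$ on the ball of radius $2/\sqrt k$ about $z$. On that ball, $s/\ell_{a,z}^k$ is holomorphic and
$$|s|_a=\|s/\ell_{a,z}^k\|\,g_{a,z}^k.\tag{3.5}$$
On the ball of half the radius, Cauchy's estimates bound the first and second derivatives of $s/\ell_{a,z}^k$ by $C\sqrt k\sup|s|_a$ and $Ck\sup|s|_a$. Rescaling proves (ii).

The factor $g_{a,z}^k$ has value one and zero differential at $z$. So (3.5) and (i) bound the pointwise Lipschitz constant of $|s|_a$ at every $z\in\mathbb P$ by $C\sqrt k$. This proves (iii).

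Finally, $\log(|\ell_{a,z}(x)|/\|x\|)$ has uniformly bounded first and second derivatives near $z$, and its differential at $z$ is $d\varphi_a$. Rescaling proves (iv). □

The next lemma says that values and first derivatives are spread out at the scale of the chart.

**Lemma 3.4 (Distribution of first derivatives).** *Fix $a$ and $z\in X$. In a random admissible sum, keep only the terms with $\operatorname{dist}(y,z)\le2(\log k)/\sqrt k$, and let $\widehat S$ be the resulting local form. Then $\widehat S(0)\ne0$ almost surely, and the pair*
$$A=\widehat S(0)\in\mathbb C^r,\qquad \beta=\nabla\|\widehat S\|(0)\in\mathbb R^p$$
*has a density bounded by $C$ and supported in a ball of radius $C$.*

*Proof.* Let $\widehat s$ be the truncated sum, which is again admissible. Consider its rescaled holomorphic derivative
$$B=k^{-1/2}\,d\big(\widehat s/\ell_{a,z}^k\big)_z:\ T_z\mathbb P\to\mathbb C^r .$$
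The proof of Lemma 3.3 bounds $\|A\|+\|B\|$ by $C$.

Choose $y\in\Lambda$ with $\operatorname{dist}(y,z)\le k^{-1/2}$, and condition on all coefficients other than $P_y$. Use the affine coordinate $x=y+\omega/\sqrt k$, where $\omega\in y^\perp$. The point $z$ has $|\omega|\le2$. The contribution of $P_y$ to $\widehat s/\ell_{a,z}^k$ is
$$U\cdot\big(P_y(y)+k^{-1/2}P_y(\omega)\big),\qquad U=\frac{\ell_{a,y}(x)^{k-1}\,y^*x}{\ell_{a,z}(x)^k}.$$

The second factor is an affine function of $\omega$ whose coefficients are uniform in a fixed product of unit balls. By (3.2) and Cauchy's estimate, $c\le|U(z)|\le C$ and the $\omega$-derivative of $U$ at $z$ is bounded by $C$. The linear map from these coefficients to their contribution to $(A,B)$ is therefore an isomorphism with uniformly bounded inverse. Hence $(A,B)$ has density at most $C$.

For fixed $A\ne0$, we have
$$\beta\cdot v=\operatorname{Re}(A^*Bv)/\|A\|,\qquad v\in T_zX.$$
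Up to an isometry, the real-linear map $B\mapsto\beta$ is an orthogonal projection onto $\mathbb R^p$. Integrating over its bounded fibers proves the claim. □

## 4 The construction

Put $\eta=k^{-1/3}$. We use polynomials of the form
$$t_a=s_a+\eta s_a',\qquad 1\le a\le m,\tag{4.1}$$
where $s_a$ and $s_a'$ are admissible for the index $a$. Let $F$ be the map (1.1) associated with $q_a=\|t_a\|^2$. The choice of the $s_a$ will separate nearby points, and the choice of the $s_a'$ will separate the remaining pairs.

We use the local lemma in the following form [5; 1, Chapter 5]. Suppose that each of finitely many events has probability at most $\sigma$ and is mutually independent of all the others except at most $\Delta\ge1$ of them. If $4\sigma\Delta\le1$, then with positive probability none of them occurs.

**Lemma 4.1 (Nearby points).** *There are admissible $s_1,\dots,s_m$ such that the following hold for all admissible $s_1',\dots,s_m'$.*

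*(i) $\max_a|t_a|_a\ge c\eta$ everywhere on $X$. In particular, $F$ is defined on $X$.*

*(ii) $F$ is an immersion.*

*(iii) $F(x)\ne F(x')$ whenever $x,x'\in X$ and $0<\operatorname{dist}(x,x')\le\eta/\sqrt k$.*

*Proof.* Take $s_1,\dots,s_m$ independent and random admissible. Let $\Gamma$ be a maximal $(\eta/\sqrt k)$-separated subset of $X$. For $z\in\Gamma$, let $\widehat S_a,A_a,\beta_a$ be the data of Lemma 3.4 for $s_a$, and write $b_a=b_{a,z}$.

For a constant $K\ge1$ to be fixed below, put
$$J=\{a:\|A_a\|\le K\eta\}.$$
Let $E_z$ be the event that there are a unit vector $v\in\mathbb R^p$ and a number $\tau\in\mathbb R$ with
$$\left|\frac{\beta_a\cdot v}{\|A_a\|}+b_a\cdot v-\tau\right|\le\frac{K\eta}{\|A_a\|^2}\qquad\text{for all }a\notin J.\tag{4.2}$$
In particular, $E_z$ occurs if $J$ contains every index.

*Step 1: it suffices to avoid all the events $E_z$.* Let $T_a$ be the local form of $t_a$ at $z$. By Lemma 3.3(i) and (ii), $\widehat S_a$ has $C^2$ norm at most $C$, and $T_a-\widehat S_a$ has $C^2$ norm at most $C\eta$. Hence, on the ball $|\zeta|\le4\eta$,
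$$\|T_a(\zeta)-A_a\|\le C_1\eta,\qquad \|dT_a(\zeta)-d\widehat S_a(0)\|\le C_1\eta .$$

Suppose that $\|A_a\|\ge2C_1\eta$. Then $\|T_a\|\ge\|A_a\|/2$ on this ball, and
$$\left\|\frac{T_a}{\|T_a\|^2}-\frac{A_a}{\|A_a\|^2}\right\|=\frac{\|T_a-A_a\|}{\|T_a\|\,\|A_a\|}\le\frac{2C_1\eta}{\|A_a\|^2}.$$
We have $d\log\|T_a\|=\operatorname{Re}(T_a^*\,dT_a)/\|T_a\|^2$ and $\|A_a\|\le C$. Together with Lemma 3.3(iv), these facts give
$$\left|\nabla\big(\log\|T_a\|+L_{a,z}\big)(\zeta)-\frac{\beta_a}{\|A_a\|}-b_a\right|\le\frac{C_2\eta}{\|A_a\|^2}\qquad(|\zeta|\le4\eta).\tag{4.3}$$
The constants $C_1,C_2$ do not depend on $K$. Fix $K=\max\{1,2C_1,C_2\}$. Then (4.3) holds for all $a\notin J$.

Assume that $E_z$ does not occur. Some index $a$ then lies outside $J$, and (3.5) gives $|t_a|_a\ge c\eta$ on the ball.

Suppose that $F$ takes the same value at distinct points $\zeta,\zeta'$ of the ball. By (3.4), the increment of $\log\|T_a\|+L_{a,z}$ from $\zeta$ to $\zeta'$ is the same for all $a\notin J$. Write this increment as $\tau|\zeta'-\zeta|$. Integrating (4.3) along the segment gives (4.2) with $v=(\zeta'-\zeta)/|\zeta'-\zeta|$, a contradiction.

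Similarly, suppose that $dF$ annihilates a unit vector $v$ at a point of the ball. Then the derivative of $\log\|T_a\|+L_{a,z}$ in the direction $v$ has a common value $\tau$ for all $a\notin J$. Again (4.3) gives (4.2).

Any two points of $X$ at distance at most $\eta/\sqrt k$ lie within $2\eta/\sqrt k$ of a common $z\in\Gamma$. For large $k$, both then lie in the ball $|\zeta|\le4\eta$ of its chart. So (i)–(iii) hold if no $E_z$ occurs.

*Step 2: on $E_z$ we have $|J|\ge j$.* For $a\notin J$, inequality (4.2) and the bound $|\beta_a|\le C$ give
$$|b_a\cdot v-\tau|\le C/\eta=Ck^{1/3}.$$
By Lemmas 3.1(ii) and 3.3(iv), at least $j$ indices satisfy $|b_a\cdot v-\tau|\ge ck^{1/2}$. For large $k$, all these indices belong to $J$.

*Step 3: the probability of $E_z$.* Fix the set $J$, with $|J|\ge j$, and let $I$ be its complement. Fix also a coordinate $\nu$, and consider solutions of (4.2) with $|v_\nu|\ge p^{-1/2}$. There are boundedly many such choices, and they cover $E_z$.

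By independence and Lemma 3.4, it is enough to bound the Lebesgue measure of the corresponding set of $(A_a,\beta_a)_{a\le m}$ inside a fixed ball. The indices in $J$ contribute a factor at most $C\eta^{2r|J|}$. We claim that those in $I$ contribute at most $C\eta^{|I|-p}$. This is trivial if $|I|\le p$, so assume that $|I|>p$.

For all $a\in I$, fix $A_a$ and the coordinates $\beta_{a\mu}$ with $\mu\ne\nu$. Multiply (4.2) by $\|A_a\|^2/|v_\nu|$. It follows that the vector
$$W=\big(\|A_a\|\beta_{a\nu}\big)_{a\in I}$$
is within $K\sqrt p\,\eta$, in the maximum norm, of a fixed affine subspace of $\mathbb R^I$. This subspace is parametrized by $\tau/v_\nu$ and the $p-1$ ratios $v_\mu/v_\nu$. Enlarge it, if necessary, to have dimension exactly $p$.

Choose a $p\times p$ minor of largest modulus in a basis matrix for its direction space. By Cramer's rule, the subspace is a graph over the corresponding $p$ coordinates, with all linear coefficients of modulus at most one. Once those coordinates of $W$ are fixed, each remaining coordinate lies in an interval of length $C\eta$. This estimate does not depend on the size of the vectors $b_a$.

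The allowed values of $(\beta_{a\nu})_{a\in I}$ therefore have measure at most
$$C\eta^{|I|-p}\prod_{a\in I}\max\{1,\|A_a\|^{-1}\}.$$
The function $\|A\|^{-1}$ is locally integrable on $\mathbb C^r$. Integrating over the variables that were fixed proves the claim.

Since $2r|J|+|I|\ge2rj+N$, inequality (3.1) now gives
$$\Pr(E_z)\le C\eta^{2rj+N-p}\le C\eta^{p+2}.$$

*Step 4: the local lemma.* The event $E_z$ depends only on coefficients attached to points of $\Lambda$ within $2(\log k)/\sqrt k$ of $z$. It is therefore mutually independent of all $E_{z'}$ with $\operatorname{dist}(z,z')>4(\log k)/\sqrt k$. By volume comparison in $X$, the number of remaining points $z'\in\Gamma$ is at most $C((\log k)/\eta)^p$.

The product of this number and the probability bound is at most $C\eta^2(\log k)^p$, which tends to zero. The local lemma gives a choice of $s_1,\dots,s_m$ for which no $E_z$ occurs. □

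**Lemma 4.2 (Distant points).** *Fix $s_1,\dots,s_m$ as in Lemma 4.1. There are admissible $s_1',\dots,s_m'$ such that $F(x)\ne F(x')$ whenever $x,x'\in X$ and $\operatorname{dist}(x,x')\ge\eta/\sqrt k$.*

*Proof.* Take the $s_a'$ independent and random admissible, and put $f_a=|t_a|_a$. Since $t_a/2$ is admissible, $f_a$ is bounded by $C$ and is $C\sqrt k$-Lipschitz.

Suppose that $F(x)=F(x')$. For unit representatives, there is $\theta\in\mathbb R$ such that $\|t_a(x)\|=e^\theta\|t_a(x')\|$ for every $a$. Lemma 4.1(i) and $|\varphi_a|\le1$ give
$$c\eta e^{-k}\le\max_a\|t_a\|\le Ce^k$$
at both points. Hence $|\theta|\le3k$.

On the compact set
$$\Omega=\big\{(x,x',\theta)\in X\times X\times[-3k,3k]:\ \operatorname{dist}(x,x')\ge\eta/\sqrt k\big\},$$
define
$$u_a=k\big(\varphi_a(x)-\varphi_a(x')\big)-\theta,\qquad R_a=\frac{e^{u_a}f_a(x)-f_a(x')}{1+e^{u_a}}.$$
A collision gives a common zero of $R_1,\dots,R_m$ in $\Omega$. Each $R_a$ is $Ck$-Lipschitz.

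Put $\varepsilon=\exp(-k^{1/7})$, and choose a maximal $\varepsilon k^{-2}$-separated subset $\Omega_0\subset\Omega$. Then
$$|\Omega_0|\le k^C\varepsilon^{-(2p+1)}.\tag{4.4}$$
If there is a collision, some point of $\Omega_0$ satisfies $|R_a|\le\varepsilon$ for all $a$.

Fix $(x,x',\theta)\in\Omega_0$ and an index $a$. The number $u_a$ is not random. Assume that $u_a\ge0$; the other case follows by exchanging the roles of $x$ and $x'$. The inequality $|R_a|\le\varepsilon$ implies
$$|f_a(x)-e^{-u_a}f_a(x')|\le2\varepsilon.\tag{4.5}$$

Choose $y\in\Lambda$ within $k^{-1/2}$ of $x$. Choose a linear form $\lambda$ of norm one with
$$\lambda(x')=0,\qquad |\lambda(x)|=\sin\operatorname{dist}(x,x')\ge\frac{\eta}{2\sqrt k}.$$
Decompose the coefficient of $s_a'$ at $y$ orthogonally as $\xi\lambda+P''$, where $\xi\in\mathbb C^r$. Fix $P''$ and all other coefficients. Then $f_a(x')$ does not depend on $\xi$, while
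$$f_a(x)=\|\gamma\xi+\xi_0\|$$
for a fixed vector $\xi_0$ and a scalar $\gamma$. By (3.2),
$$|\gamma|=\eta\,e^{-\varphi_a(x)}g_{a,y}(x)^{k-1}|\lambda(x)|\ge k^{-2}.$$

Condition (4.5) confines $\gamma\xi+\xi_0$ to a spherical shell of bounded radius and width at most $4\varepsilon$. This shell has volume at most $C\varepsilon$. The set $\mathcal P_y$ contains the unit ball and lies in the ball of radius $1+\sqrt k$. Fubini's theorem therefore gives
$$\Pr(|R_a|\le\varepsilon)\le k^C\varepsilon.\tag{4.6}$$

By Lemma 3.1(i), at least $j$ indices satisfy
$$|u_a|\ge ck\operatorname{dist}(x,x')\ge ck^{1/6}.$$
For these indices, $Ce^{-|u_a|}\le\varepsilon$. The shell is then contained in the ball of radius $3\varepsilon$ in $\mathbb C^r$, so
$$\Pr(|R_a|\le\varepsilon)\le k^C\varepsilon^{2r}.\tag{4.7}$$

Apply (4.7) to $j$ indices and (4.6) to the other $N$. By independence and (3.1), the probability that all $|R_a|\le\varepsilon$ at the chosen point is at most
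$$k^C\varepsilon^{2rj+N}\le k^C\varepsilon^{2p+2}.$$
Summing over $\Omega_0$ and using (4.4), we find that outside an event of probability at most $k^C\varepsilon$ there is no collision. This bound tends to zero. □

*Proof of Theorem 1.1.* A stable family of size $m$ embeds $X$ in $\mathbb R^{m-1}$, which gives the lower bound.

For the upper bound, choose the polynomials (4.1) by Lemmas 4.1 and 4.2. The measurements $\|t_a\|^2$ have degree $k$ and rank at most $r$, and they have no common zero on $X$. The map $F$ is an injective immersion of a compact manifold, hence a smooth embedding. The number of measurements is $N+j$, as required. □

*Proof of Theorem 1.2.* Stable families are robust, so part (a) follows from Lemma 2.1. The inequality in (b) is Theorem 1.1 with $p=2n$ and $N=2n+1$.

If $r>n$, this upper bound equals the lower bound $N+1$. If $n/2<r\le n-2$, it equals $2n+3$, and Lemma 2.2 gives equality.

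It remains to check the examples. Let $M\subset\mathbb R^{i+1}$ and $M'\subset\mathbb R^{l+1}$ be compact hypersurfaces. A tubular neighborhood embeds $M\times\mathbb R$ in $\mathbb R^{i+1}$. Hence
$$M\times M'\subset M\times\mathbb R^{l+1}\hookrightarrow\mathbb R^{i+l+1}.$$
Compact Riemann surfaces embed in $\mathbb R^3$, and abelian varieties are diffeomorphic to products of circles. So abelian varieties and products of curves embed in codimension one. □

*Proof of Corollary 1.3.* Put $n=d-1$ and $X=(\mathbb{CP}^1)^n$. Theorem 1.2 gives forms $t_1,\dots,t_{3n+2}$ of a common degree whose squared moduli are a stable family on $X$.

The embedding $F$ factors smoothly through the morphism
$$[t_1:\dots:t_{3n+2}]:X\longrightarrow\mathbb{CP}^{3n+1}.$$
This morphism is therefore an embedding too. Let $V\subset\mathbb C^{3d-1}$ be the cone over its image. The coordinate intensities are stable on that image, and hence robust.

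The second assertion is Lemma 2.1 with $r=1$, which requires at least $3n+1=3d-2$ measurements. □

## 5 Application to product states and projective spaces

The lower bounds already give a linear gap between rank one and unrestricted rank in degree one. The signals are the product states of $n$ qubits.

**Corollary 5.1.** *Let $n\ge3$, and let $X\cong(\mathbb{CP}^1)^n$ be the variety of product vectors in $(\mathbb C^2)^{\otimes n}$. Consider measurements of degree one.*

*(i) With unrestricted rank, the least size of a stable family is $2n+2$.*

*(ii) Every member of a stable family of size $2n+2$ has rank at least $n-1$.*

*(iii) Every robust family of rank-one measurements has at least $3n+1$ members.*

*Proof.* Parts (ii) and (iii) follow from Lemmas 2.2 and 2.1. The lower bound in (i) holds because $\operatorname{emb}(X)=2n+1$.

For the upper bound, identify each factor with the Bloch sphere $S^2\subset\mathbb R^3$. Suppose that $(w,h)$ embeds a compact manifold $M$ in $\mathbb R^i\times(0,\infty)$. Then
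$$(x,v)\longmapsto\big(w(x),h(x)v\big)$$
embeds $M\times S^2$ in $\mathbb R^{i+3}$. Adding a constant makes its last coordinate positive.

Start with a point in $(0,\infty)$ and repeat this step $n$ times. We obtain an embedding of $X$ in $\mathbb R^{2n+1}$ whose coordinates are affine in each Bloch vector separately. Each coordinate is therefore of the form $x^*O_ax/\|x\|^2$, where $O_a$ is a Hermitian operator on $(\mathbb C^2)^{\otimes n}$.

For small $\delta>0$, the operators
$$Q_a=\frac{I+\delta O_a}{2n+2}\quad(1\le a\le2n+1),\qquad Q_{2n+2}=I-\sum_{a=1}^{2n+1}Q_a$$
are positive definite and sum to $I$. The measurements $x^*Q_ax$ form a stable family. □

Degree $k$ on the same variety corresponds to ordinary measurements on products of $n$ coherent states of spin $k/2$. For large $k$, Theorem 1.2 shows that the bound in (iii) is attained to within one.

Projective space lies at the opposite extreme. Its embedding dimension is close to $4n$, so the extra term in Theorem 1.1 is small. Let $\alpha(n)$ be the number of ones in the binary expansion of $n$.

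**Corollary 5.2.** *For all $n,r\ge1$ and all sufficiently large $k$,*
$$0\le m_r(\mathbb{CP}^n,k)-\operatorname{emb}(\mathbb{CP}^n)-1\le\lfloor\alpha(n)/r\rfloor .$$
*In particular, in high degree, measurements of rank at most $\alpha(n)+1$ attain the embedding bound exactly.*

*Proof.* Atiyah and Hirzebruch [2] proved that $\mathbb{CP}^n$ does not embed smoothly in $\mathbb R^{4n-2\alpha(n)}$. Hence $4n+1-\operatorname{emb}(\mathbb{CP}^n)\le2\alpha(n)$. Apply Theorem 1.1. □

## Research-process disclosure

This paper was written by an AI system, starting from the coordinate-divisor argument of [11]. None of the proofs uses a computer calculation, and none depends on the ten-vector theorem of [8, 11].

## References

[1] N. Alon and J. H. Spencer. *The Probabilistic Method*. Fourth edition, Wiley, 2016.

[2] M. F. Atiyah and F. Hirzebruch. Quelques théorèmes de non-plongement pour les variétés différentiables. *Bulletin de la Société Mathématique de France*, 87:383–396, 1959.

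[3] A. Conca, D. Edidin, M. Hering, and C. Vinzant. An algebraic characterization of injectivity in phase retrieval. *Applied and Computational Harmonic Analysis*, 38(2):346–356, 2015.

[4] S. K. Donaldson. Symplectic submanifolds and almost-complex geometry. *Journal of Differential Geometry*, 44(4):666–705, 1996.

[5] P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, volume II, pages 609–627. North-Holland, 1975.

[6] J. Finkelstein. Pure-state informationally complete and "really" complete measurements. *Physical Review A*, 70(5):052107, 2004.

[7] T. Heinosaari, L. Mazzarella, and M. M. Wolf. Quantum tomography under prior information. *Communications in Mathematical Physics*, 318(2):355–374, 2013.

[8] M. Huang and J. Kim. Phase retrieval in $\mathbb C^4$ requires exactly eleven measurements, 2026. Preprint, arXiv:2607.27719.

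[9] M. Kech, P. Vrana, and M. M. Wolf. The role of topology in quantum tomography. *Journal of Physics A: Mathematical and Theoretical*, 48(26):265303, 2015.

[10] M. Kech and M. M. Wolf. Constrained quantum tomography of semi-algebraic sets with applications to low-rank matrix recovery. *Information and Inference*, 6(2):171–195, 2017.

[11] J. Kim (curator). An unverified AI-generated proof candidate for ten-vector phase retrieval in $\mathbb C^4$. Draft v0.2.0-rc1, July 20, 2026.

[12] G. Tian. On a set of polarized Kähler metrics on algebraic manifolds. *Journal of Differential Geometry*, 32(1):99–130, 1990.

[13] C. Vinzant. A small frame and a certificate of its injectivity. In *2015 International Conference on Sampling Theory and Applications (SampTA)*, pages 197–200. IEEE, 2015.
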